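# The Cost of Determinism in POMDPs Without Resets

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent in an unknown connected POMDP can earn near optimal average reward without resets, in time that is exponential in a horizon time $\tau$ and independent of the number of states. The algorithm of Even-Dar, Kakade and Mansour that does so is randomized. We show that it has to be. With two actions, six observations and any fixed accuracy $\epsilon\le 1/4$, every deterministic agent needs time *doubly exponential* in $\tau$ in the worst case, even if the random walk approximately resets the POMDP in $K=O(\tau)$ steps. With at most $n$ states, the time needed by deterministic agents is $e^{\Theta(\tau)}\log n$, until it saturates at $\exp(e^{\Theta(\tau)})$. Throughout the range of our lower bound, an agent that is near optimal at time $T$ must use $\Omega(\min\{T,K,\log n\})$ random bits. This is tight up to a factor $e^{O(\tau)}$ once $T$ exceeds a single exponential in $\tau$. The lower bounds take $K$ and $\log n$ to be at least a constant multiple of $\tau$. The upper bounds assume that these parameters and $T$ are known and that rewards are encoded in the observations, and they ignore computation.

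## 1 Introduction

We study how much randomness an agent needs in order to learn in a partially observable Markov decision process (POMDP) from a single trajectory. The POMDP is unknown and connected, and it has no reset button.

Even-Dar et al. (2005) give two algorithms for this setting. The first searches over policies and is doubly exponential in the horizon time $\tau$ of an optimal strategy. The second builds a model and is singly exponential. Neither rate depends on the number of states. Both algorithms replace resets by a *homing strategy*, by default a random walk, and they run it even while exploiting. So they never stop flipping coins. One might expect the coins to be a convenience, since the environment is fixed in advance and the strategy to be matched is deterministic.

We show that removing the coins costs a second exponential. For every deterministic agent there is a POMDP with optimal average reward 1, horizon time $\tau$ and homing time $O(\tau)$ in which, with probability $9/10$, the agent earns *nothing* for doubly exponentially many steps. This covers optimistic and Bayes-optimal agents that break ties deterministically. For such agents, the doubly exponential rate of policy search cannot be improved to a singly exponential one.

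The same construction bounds the reward of a randomized agent by a constant times the number of random bits it spends. If neither the homing time nor the number of states is bounded, the agent must therefore spend a constant number of bits per step, on average, for doubly exponentially long. A short seed and a pseudorandom generator will not do.

The idea of an environment that simulates a deterministic agent and rewards only disagreement is well known; see Lattimore and Hutter (2011, Theorem 8). Likewise, a player with little entropy can be exploited in a repeated zero-sum game (Neyman and Okada, 2000; Budinich and Fortnow, 2011; Hubáček et al., 2015). We use the same kind of predicting opponent. The new difficulty is that a short horizon time promises one *deterministic* strategy that does well, quickly, from *every* state. The environment must keep that promise while hiding the strategy, and it cannot do so forever.

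Other results suggest that determinism should be cheap under such a promise. Ryabko and Hutter (2008) obtain deterministic, asymptotically optimal agents for countable classes of environments that forgive mistakes. For realizable classification with bandit feedback, Filmus et al. (2024) show that the worst-case price of determinism is, up to logarithms, the number of labels. Our construction resembles such a problem with singly exponentially many labels, yet the price is doubly exponential. The reason is that our promise holds only in expectation over the observations.

Our hard POMDP depends on the agent, and for the doubly exponential bound it has triply exponentially many states. We show that so many states are necessary. The key observation is that *an environment which defeats a certain deterministic agent must have shown it something random*. The agent can use this randomness as soon as the environment forgets it. An environment with few states forgets by necessity, which gives a deterministic agent whose time is logarithmic in the number of states. Homing also makes the environment forget, which gives an agent whose total number of random bits is bounded independently of how long it runs. Taking randomness from one's input appears in Goldreich and Wigderson (2002), and using public randomness against an opponent with bounded memory appears in Maurer (1992).

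## 2 Preliminaries

A POMDP has finite sets of states $S$, actions $A$ and observations $O$, with $|A|,|O|\ge2$. Action $a$ in state $s$ produces observation $o$ and next state $s'$ with probability $P(s',o|s,a)$. As in the model based algorithm of Even-Dar et al. (2005), the reward is encoded in the observation: it is a known function $r(o)\in[0,1]$. The POMDP is *connected* if every state can be reached from every other with positive probability. We write $\log$ for the base 2 logarithm.

A *strategy* is a deterministic map from histories to actions. Let $R^\pi_t(B)$ be the expected average reward of $\pi$ over $t$ steps, when it starts with an empty history in a state drawn from $B$. A strategy $\pi^*$ is *optimal* if $R^{\pi^*}_t(B)$ tends to the same limit $R^*$ for all $B$, and no strategy has a larger upper limit. An integer $\tau$ is an *$\epsilon$-horizon time* if some optimal strategy satisfies
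$$|R^*-R_t^{\pi^*}(B)|\le\epsilon\qquad\text{for all } B \text{ and all } t\ge\tau .$$

The *random walk* repeatedly draws a uniform element of $A\cup\{\text{stay}\}$, where a "stay" is skipped and takes no time. It *homes in $K$ draws* if, from any two starting distributions, the state distributions after $K$ draws are within $1/2$ in $L_1$. This property persists when $K$ is increased. By Lemma 3.1 of Even-Dar et al. (2005), it implies that there is a distribution $B_H$ such that, after $iK$ draws from any start, the state distribution is within $2^{-i}$ of $B_H$.

Fix $0<\epsilon\le1/4$ and $0<\delta\le1/2$. Let $\mathcal C(\tau,K,n)$ be the class of connected POMDPs with at most $n$ states in which $\tau$ is an $\epsilon$-horizon time and the random walk homes in $K$ draws. Here $K\ge1$ and $n\ge2$. We write $K=\infty$ or $n=\infty$ to drop the corresponding restriction.

A *learner* is a possibly randomized agent. It is described by the probability $p(a|y)$ that it takes action $a$ after history $y$, defined arbitrarily on histories it never produces. It *succeeds at time $T$* on a class if, in every POMDP of the class and from every start state, its average reward over the first $T$ steps is at least $R^*-2\epsilon$ with probability at least $1-\delta$. The learner may depend on $T$ and on the class.

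**Definition 2.1** *On a history with actions $a_1,\dots,a_T$ and prefixes $y_0,\dots,y_{T-1}$, the learner* spends *$\sum_{t=1}^T\log\big(1/p(a_t|y_{t-1})\big)$ bits. It spends at most $b$ bits if this sum is at most $b$ on every history it can produce.*

A deterministic learner spends no bits. A learner that makes uniform draws from sets of sizes $n_1,n_2,\dots$ spends at most $\sum_i\log n_i$ bits, because its actions are at least as likely as the draws that led to them. In particular, a lower bound on the bits spent is a lower bound on the number of coin flips.

## 3 A Lower Bound

In this section $O=(\Sigma\cup\{\#\})\times\{0,1\}$, where $\sigma=|\Sigma|\ge2$. The first coordinate of an observation is its *symbol* and the second is the reward. One of the actions is named 1.

**Theorem 3.1** *Let $h$ be an integer with $|A|^{h/2}\ge11/\epsilon$, let $1\le T\le 2^{\epsilon\sigma^h/2}/20$, and let $b\ge0$. For every learner there is a connected POMDP, with a start state, such that:*

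1. *$R^*=1$, and $\lceil8h/\epsilon\rceil$ is an $\epsilon$-horizon time;*
2. *the random walk homes in $\lceil24(b+4h+4)\rceil$ draws;*
3. *$\log|S|\le b+5h\log(\sigma|A|)+21\,T|A|^{-h/2}(\log\sigma)/\epsilon$;*
4. *with probability at least $9/10$, in the first $T$ steps the learner either spends more than $b$ bits or collects total reward at most $4b/\log|A|$.*

Taking $b=0$ shows that a deterministic learner collects no reward with probability at least $9/10$. We first record the consequence for the classes $\mathcal C(\tau,K,n)$.

**Corollary 3.2** *Fix $A$, $\Sigma$ and $\epsilon$. There are constants $c,C>0$ such that the following holds whenever $\tau\ge C$, $K\ge C\tau$ and $\log n\ge C\tau$. If*
$$T\le\min\{e^{c\tau}\log n,\ \exp(e^{c\tau})\},$$
*then no learner that spends at most $c\min\{T,K,\log n\}$ bits succeeds at time $T$ on $\mathcal C(\tau,K,n)$. In particular, no deterministic learner does.*

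**Proof:** Take $h=\lfloor\epsilon\tau/8\rfloor$ and $b=c\min\{T,K,\log n\}$. For small $c$ and large $C$, the hypotheses of Theorem 3.1 hold, the bound in item 2 is at most $K$, and each term in item 3 is at most $(\log n)/3$. So the POMDP lies in $\mathcal C(\tau,K,n)$. With probability at least $9/10$ the average reward is at most $4c<1/2\le R^*-2\epsilon$. □

### 3.1 The Construction

The POMDP runs in *rounds* of $2h$ steps. In each round it displays a random context, and it pays the agent during the next round if the agent's actions were surprising. A secret table $f$, which responds to the context, will be surprising from every state. We arrange that the learner sees nothing that depends on $f$, except on a rare event.

Put
$$X=\Sigma^h,\quad N=|X|,\quad \theta=|A|^{-h/2},\quad \alpha=\epsilon/2,\quad d=\lceil T/(2h)\rceil,\quad k=\lfloor20d\theta/\alpha\rfloor .$$

**Predicting the learner.** A *node* is a sequence of completed rounds $(x,w)$, where $x\in X$ is the context and $w\in A^{2h}$ is the word of actions. Each node $v$ has a likelihood $\ell(v)$ and a prize $g(v)\in\{0,1\}$. The root is the empty sequence, and it has $\ell=1$ and $g=0$.

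In a round played from $v$ with context $x$, the symbols are $x_1,\dots,x_h$ followed by $h$ copies of $\#$, and every step pays $g(v)$. Thus a node determines a history. Let $q(w|v,x)$ be the probability that, after this history, the learner plays $w$ when it is fed these observations. Then $\sum_wq(w|v,x)=1$. For the child $v'$ obtained by appending $(x,w)$ to $v$, set
$$\ell(v')=\ell(v)\,q(w|v,x),\qquad g(v')=\mathbf 1\{q(w|v,x)<\theta\}.$$
The functions $q,\ell,g$ depend only on the learner.

**The secret table.** Choose $f:X\to A^h$ uniformly at random. Let $w_f(x)$ consist of $h$ copies of action 1 followed by $f(x)$. The contexts on which the table fails to surprise at $v$ are
$$Z_v=\{x: q(w_f(x)|v,x)\ge\theta\}.$$
Let $z_v=|Z_v|/N$, and call $v$ *exposed* if $z_v>\alpha$.

**The contexts.** Uniform contexts would hide $f$, but the POMDP would have to remember all of them. To save states, we build most of the contexts into the POMDP. Given $f$, choose a distribution $\mu_v$ on $X$ independently for each node of depth less than $d$. If $v$ is exposed, $\mu_v$ is uniform. Otherwise:

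- With probability $z_v/\alpha$, the node is *noisy*. Then $\mu_v$ spreads mass $\alpha$ uniformly over $Z_v$ and mass $1-\alpha$ uniformly over $X\setminus Z_v$.
- With the remaining probability, the node is *quiet*. Then $\mu_v$ is a point mass at a uniformly chosen element of $X\setminus Z_v$.

We use two properties of this choice. First,
$$\mu_v(Z_v)\le\alpha\quad\text{whenever } v \text{ is not exposed.}\tag{1}$$
Second, for every $f$ and $v$,
$$E[\mu_v\mid f]\ \text{ is the uniform distribution on } X.\tag{2}$$
Indeed, if $v$ is not exposed, this average gives mass $(z_v/\alpha)\alpha=z_v$ to $Z_v$, and it is uniform within $Z_v$ and within its complement.

**The POMDP.** Fix $f$ and all the $\mu_v$. A node $v$ is *live* if all of the following hold:

- $v$ is the root, or it extends a live node $v_0$ by some $(x,w)$ with $\mu_{v_0}(x)>0$;
- $v$ has depth less than $d$, is not exposed, and has $\ell(v)\ge2^{-b}$;
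- at most $k$ nodes on the path from the root to $v$, inclusive, are noisy.

The states are a special state $\bot$ and the triples $(v,x,u)$, where $v$ is live, $\mu_v(x)>0$, and $u$ is a word of fewer than $2h$ actions. To *enter* a live node $v$ is to move to $(v,x,\emptyset)$ with $x\sim\mu_v$.

In state $(v,x,u)$, an action produces the next observation of the round and is appended to $u$. When the word reaches length $2h$, the POMDP enters the resulting child if that child is live, and otherwise moves to $\bot$.

In state $\bot$, every action produces $(\#,1)$. Action 1 stays in $\bot$. Any other action enters the root with probability $1/(16K_0)$, where $K_0=\lceil24(b+4h+4)\rceil$, and otherwise stays in $\bot$.

### 3.2 Analysis

The first lemma selects the POMDP. The other three hold for every choice in which the root is live.

**Lemma 3.3** *There is a choice of $f$, of the distributions $\mu_v$, and of a start state, for which the root is live and item 4 holds.*

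**Proof:** Define the *free run* $V_0,\dots,V_{d-1}$ by starting at the root and repeatedly appending $(x,w)$, where $x\sim\mu_{V_i}$ and $w\sim q(\cdot|V_i,x)$. The learner's run in the POMDP, begun by entering the root, agrees with the free run until it reaches a node that is not live.

Consider the free run with $f$ and the $\mu_v$ random. Given $f$, the event of reaching $v$ is independent of the choice made at $v$. By (2), each context is therefore uniform given $f$ and the run so far. Since $q$ does not depend on $f$, the free run is independent of $f$.

For fixed $v$ and $x$, at most $1/\theta$ words have $q(w|v,x)\ge\theta$, while $f(x)$ is uniform over $\theta^{-2}$ values. So the events $x\in Z_v$ have probability at most $\theta$, and they are independent across $x$. With $j=\lceil\alpha N\rceil$,
$$\Pr[v\text{ is exposed}]\le\binom Nj\theta^j\le(e\theta/\alpha)^j\le2^{-\alpha N},$$
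where we used $\theta\le\epsilon/11$. By the independence just shown, the same bound holds for each $V_i$. Hence some $V_i$ is exposed with probability at most $T2^{-\alpha N}\le1/20$.

Similarly, $\Pr[V_i\text{ is noisy}]\le E[z_{V_i}]/\alpha\le\theta/\alpha$. By Markov's inequality, more than $k$ of the $V_i$ are noisy with probability at most $1/20$.

Let $G$ be the event that no $V_i$ is exposed and at most $k$ are noisy. By averaging, we can fix $f$, the $\mu_v$ and the first context $x$ so that $G$ has conditional probability at least $9/10$. The root is then live. Take $(\text{root},x,\emptyset)$ as the start state.

Suppose that $G$ holds. If some $V_i$ has $\ell(V_i)<2^{-b}$, the learner produces the history of the first such node within $T$ steps, and so it spends more than $b$ bits. Otherwise all the $V_i$ are live. Each prize multiplies the likelihood by less than $\theta$, so at most $b/\log(1/\theta)=2b/(h\log|A|)$ of the $V_i$ have prize 1. Each prize is worth at most $2h$. □

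**Lemma 3.4** *The POMDP is connected, $R^*=1$, and $\lceil8h/\epsilon\rceil$ is an $\epsilon$-horizon time.*

**Proof:** Every run reaches $\bot$ within $d$ rounds. From $\bot$ one can enter the root and then reach any state. So the POMDP is connected.

Define $\pi^*$ as follows. If the symbols seen so far end with a word $x\in\Sigma^h$ followed by exactly $j<h$ copies of $\#$, play letter $j+1$ of $f(x)$. Otherwise play 1. In every round that it sees from the beginning, $\pi^*$ plays $w_f(x)$. In $\bot$ it plays only action 1, so it stays there. Its average reward thus tends to 1 from every state. Hence $\pi^*$ is optimal and $R^*=1$.

Start $\pi^*$ in any state other than $\bot$, and count the round in progress as the first. Every step after the first $4h$ lies in $\bot$ or in round three or later. Such a step pays 0 only if the preceding round, played from some live $v$, had its context in $Z_v$. That context was drawn from $\mu_v$ after the start, so by (1) this has probability at most $\alpha$. Therefore $R^{\pi^*}_t(B)\ge1-\alpha-4h/t\ge1-\epsilon$ for all $B$ and all $t\ge8h/\epsilon$. □

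**Lemma 3.5** *The random walk homes in $K_0$ draws.*

**Proof:** The actions that the walk executes are independent and uniform. In a complete round, the conditional expectation of $q(w|v,x)$ is therefore $|A|^{-2h}$. To finish the current round and then $i$ complete rounds without reaching $\bot$, the product of the $i$ values of $q$ must be at least $2^{-b}$. By Markov's inequality, this has probability at most $2^b|A|^{-2hi}$. Taking $i=\lceil(b+4)/(2h)\rceil$, the walk reaches $\bot$ within $j=2h(i+1)\le b+4h+4$ actions, except with probability $1/16$.

The expected number of draws needed to execute $j$ actions is at most $3j/2$. So $K_0$ draws suffice, except with probability $1/16$. The probability of ever leaving $\bot$ during $K_0$ draws is also at most $1/16$. Thus, from any start, the final state is $\bot$ with probability at least $13/16$. Any two final distributions are then within $3/8$ in $L_1$. □

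**Lemma 3.6** *The number of states satisfies item 3.*

**Proof:** Give a live node $v$ the weight $\ell(v)N^{-j}$, where $j$ is the number of its noisy proper ancestors. A quiet node has one possible context and a noisy node has at most $N$. So the live children of a node have total weight at most that of the node, and the total weight at each depth is at most 1. Each live node has weight at least $2^{-b}N^{-k}$. Hence there are at most $2^bN^k$ live nodes at each depth, and
$$|S|\le 1+d\,2^bN^k\cdot N\,(|A|^{2h}-1)\le d\,2^bN^{k+1}|A|^{2h}.$$
Since $d\le T/(2h)+1$ and $\theta\le\epsilon/11$, we have $kh\le20T\theta/\epsilon+4h$. Also
$$\log d=\log(d\theta)+\tfrac h2\log|A|\le T\theta+\tfrac h2\log|A|.$$
Taking the logarithm of the bound on $|S|$ gives item 3. □

Together, these four lemmas prove Theorem 3.1.

## 4 Learning with Little Randomness

We now show that each quantity in Corollary 3.2 belongs there. The sets $A$ and $O$ are again arbitrary. Let $\Pi$ be the set of $\tau$-step strategies, viewed as maps from past observations to actions, so that $|\Pi|\le|A|^{|O|^\tau}$. Let $L=|A||O|$ and $\Lambda=L^\tau\log(2/\delta)/\epsilon$.

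**Theorem 4.1** *There is an absolute constant $C$ such that:*

*(a) If $T\ge\Lambda^C|\Pi|^2$, a deterministic learner succeeds at time $T$ on $\mathcal C(\tau,\infty,\infty)$.*

*(b) If $T\ge\Lambda^C\log n$, a deterministic learner succeeds at time $T$ on $\mathcal C(\tau,\infty,n)$.*

*(c) If $T\ge\Lambda^C$, a learner that spends at most $\Lambda^C\min\{T,K,\log n\}$ bits succeeds at time $T$ on $\mathcal C(\tau,K,n)$.*

For fixed $A,O,\epsilon,\delta$ we have $\Lambda=e^{O(\tau)}$. So (a) and (b) match the two time bounds of Corollary 3.2 up to the constant multiplying $\tau$. Part (c) matches its bound on bits up to a factor $e^{O(\tau)}$.

Below, *poly* denotes a quantity at most $\Lambda^{O(1)}$, with an absolute constant in the exponent. "For $m\ge\mathrm{poly}$" means for all $m$ above some such quantity. Note that $\tau$ and $\log|\Pi|$ are poly.

A *block* is a stretch of $\tau$ steps. Its *path* is its sequence of actions and observations, and its *payoff* is its average reward. There are $L^\tau$ paths, and the path determines the payoff. A level $\rho\in[0,1]$ is *attainable* if some $\pi^*\in\Pi$ has expected payoff at least $\rho$ from every state. The *shortfall* of $t$ steps with total reward $R$ is $(\rho t-R)/\tau$. Put
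$$\eta=1/\lceil9/\epsilon\rceil,\qquad\delta_0=\delta\eta^2,\qquad m=\lfloor\eta^2T/\tau\rfloor .$$

A *routine for level $\rho$* is a learner that runs for $m\tau$ steps and has the following guarantee. In every POMDP of the class in which $\rho$ is attainable, and from every state, its shortfall is at most $6\eta m$ with probability at least $1-\delta_0$.

**Lemma 4.2** *Suppose that $m\ge1/\eta$ and that there is a routine for each level in $\{0,\eta,\dots,1\}$. Then a learner that makes $\eta^{-2}$ calls to these routines, and uses no other randomness, succeeds at time $T$.*

**Proof:** Start at level 1. Call the routine for the current level $\eta^{-2}$ times, lowering the level by $\eta$ after each call whose shortfall exceeds $6\eta m$. Play a fixed action in any remaining steps.

Let $\rho_0$ be the largest attainable level in the grid. The definition of the horizon time gives $\rho_0\ge R^*-\epsilon-\eta$. With probability at least $1-\delta$, no call at level $\rho_0$ lowers the level. In that case the level is always at least $\rho_0$, and every call that does not lower it has average reward at least $\rho_0-6\eta$.

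At most $1/\eta$ calls lower the level, and they take at most an $\eta$ fraction of the time. The remaining steps take at most a $1/m\le\eta$ fraction. So the average reward is at least $\rho_0-8\eta\ge R^*-2\epsilon$. □

It remains to construct routines. In analyzing one, we assume that $\rho$ is attained by $\pi^*$.

### 4.1 Deterministic Policy Search

**Proof of Theorem 4.1(a):** Let $\Delta=\sqrt{m\ln(1/\delta_0)/2}$. Go through $\Pi$ in a fixed order. Restart the current strategy in each block, and drop it once its own cumulative shortfall exceeds $\Delta$. If all are dropped, play a fixed action.

While $\pi^*$ is being played, the shortfall of each block has conditional mean at most 0 and lies in an interval of length 1. By the maximal form of the Azuma–Hoeffding inequality, $\pi^*$ is dropped with probability at most $e^{-2\Delta^2/m}=\delta_0$. If it is not dropped, the total shortfall is at most $|\Pi|(\Delta+1)$. This is at most $2\eta m$ for $m\ge|\Pi|^2\ln(1/\delta_0)/\eta^2$. Now apply Lemma 4.2. □

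### 4.2 Taking Randomness from the Environment

We combine two procedures. The first is a standard use of exponential weights with importance sampling, as in Auer et al. (2002). Estimating all strategies from uniformly random actions also appears in Kearns et al. (1999). We include the proof in order to count bits. Let $W=|A|^\tau/\eta$.

**Lemma 4.3** *For every $j\ge1$ and $0<\gamma<1$ there is a procedure* HEDGE *that runs for $j$ blocks, driven by a string of $j\lceil\log(4|\Pi|j/\gamma)\rceil$ bits. If the string is uniform and independent of the start state, then with probability at least $1-\gamma$ the shortfall is at most*
$$\eta j+3W\sqrt{j\ln(2|\Pi|/\gamma)}.\tag{3}$$

**Proof:** In block $i$, *explore* with probability $\eta$ by taking uniform actions. Otherwise play a strategy drawn from a distribution $p_i$ on $\Pi$. Let $G_i$ be the payoff. Set $\hat G_i(\pi)=WG_i$ if the block explores and its actions agree with $\pi$, and set $\hat G_i(\pi)=0$ otherwise. Given the past and the current hidden state, $\hat G_i(\pi)$ is an unbiased estimate of the expected payoff of $\pi$ from that state.

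Choose $p_i$ by exponential weights on the earlier estimates. For every sequence of gains in $[0,W]$, this guarantees
$$\sum_i\big(\hat G_i(\pi^*)-\langle p_i,\hat G_i\rangle\big)\le W\sqrt{j\ln|\Pi|/2}$$
(Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

The variable $Y_i=G_i+\hat G_i(\pi^*)-\langle p_i,\hat G_i\rangle$ has conditional mean at least $\rho-\eta$ and lies in an interval of length $3W$. By the Azuma–Hoeffding inequality, with probability at least $1-\gamma/2$,
$$\sum_iY_i\ge j(\rho-\eta)-3W\sqrt{j\ln(2/\gamma)/2}.$$
Subtracting the previous display gives (3).

Each block makes one random choice among at most $|\Pi|+|A|^\tau\le2|\Pi|$ options. Using $\lceil\log(4|\Pi|j/\gamma)\rceil$ fair bits, this choice can be sampled to within $\gamma/(2j)$ in total variation. This adds at most $\gamma/2$ to the failure probability. □

The second procedure, Algorithm 1, is deterministic. Call a path *low* if its payoff is less than $\rho-\eta$. A strategy *agrees* with a path if it takes the path's actions when it is fed the path's observations.

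```
Input: a level ρ and a positive integer k
while time remains do
    if every strategy in Π agrees with some banned path then
        stall, and return the history of this run;
    Play for one block the first strategy in Π
        that agrees with no banned path;
    if the path is low and has now occurred k/η times then
        ban it;
end
```
*Algorithm 1: ELIMINATE*

**Lemma 4.4** *After any $i$ blocks,* ELIMINATE *has shortfall at most $\eta i+kL^\tau/\eta$. If $\rho$ is attainable, then from any start state each history that ends in a stall has probability at most $2^{-k}$.*

**Proof:** A banned path cannot occur again, so there are at most $kL^\tau/\eta$ low blocks. Each has shortfall at most 1, and every other block has shortfall at most $\eta$.

Now fix a history that ends in a stall. Then $\pi^*$ agrees with some banned path $u$. Consider a block of the history in which $u$ occurs. Let $B$ be the distribution of the state at its start, given the earlier history, and let $p$ be the conditional probability of $u$. The strategy being played and $\pi^*$ both agree with $u$, so $\pi^*$ also produces $u$ from $B$ with probability $p$. Since $\pi^*$ attains $\rho$ from $B$,
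$$\rho\le p(\rho-\eta)+(1-p),\qquad\text{and so}\qquad p\le\frac{1-\rho}{1-\rho+\eta}\le\frac1{1+\eta}.$$
There are $k/\eta$ such blocks. Hence the history has probability at most $(1+\eta)^{-k/\eta}\le2^{-k}$. □

So ELIMINATE either keeps earning or hands us an unpredictable history. We use that history to select the string that drives HEDGE. The selection rule is found by the sampling argument of Newman (1991).

**Proof of Theorem 4.1(b):** Let $\gamma=\delta_0/3$. The routine runs ELIMINATE. If it stalls with history $y$, the routine runs HEDGE for the remaining blocks, driven by a fixed string $\omega(y)$. We must choose $k$ and the table $\omega$.

By adding copies of a state, we may assume that there are exactly $n$ states. Consider all $n$-state POMDPs in which $\rho$ is attainable, connected or not, as points of $[0,1]^{n^2L}$. Partition this cube into cells of side at most $\gamma/(n|O|m\tau)$, and choose a representative from each occupied cell. Under any learner and from a common start state, two POMDPs in one cell give laws for $m\tau$ steps that are within $\gamma$ in total variation. The number of pairs consisting of a representative and a start state is at most
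$$D=n\,(2n|O|m\tau/\gamma)^{n^2L}.$$
Take $k=\lceil\log(\gamma^{-2}\ln D)\rceil$.

Choose the strings $\omega(y)$ independently and uniformly, and fix one such pair. The probability that the routine stalls and HEDGE then violates (3) is
$$F=\sum_y\Pr[y]\,\phi(y,\omega(y)).$$
Here $y$ ranges over stalled histories, and $\phi\in[0,1]$ is the conditional probability of a violation. Neither $\Pr[y]$ nor the state distribution after $y$ depends on $\omega$. So the terms are independent, and $E[F]\le\gamma$ by Lemma 4.3. By Lemma 4.4, $\sum_y\Pr[y]^2\le2^{-k}$. Hoeffding's inequality gives
$$\Pr_\omega[F>2\gamma]\le\exp(-2\gamma^22^k)\le D^{-2}.$$
Hence one table has $F\le2\gamma$ for all the pairs. With this table, the probability of a violation is at most $3\gamma=\delta_0$ in every POMDP under consideration.

If there is no violation, the total shortfall is at most
$$\eta m+kL^\tau/\eta+3W\sqrt{m\ln(2|\Pi|/\gamma)}.$$
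Since $k\le3\log n+\log\log m+\mathrm{poly}$, this is at most $3\eta m$ for $m\ge\mathrm{poly}\cdot\log n$. Now apply Lemma 4.2. □

### 4.3 Reusing Randomness by Homing

With no bound on the number of states, the environment may remember the history that it handed us. Homing erases that memory. The same string can therefore be used many times, provided that we home before each use.

We need the existence of seeded extractors (Vadhan, 2012, Theorem 6.14), in the following form. There is an absolute integer constant $c_0$ such that, for all lengths $\lambda_0,\lambda_1$ and all $0<\gamma<1$, some function $\mathrm{Ext}$ has these properties:

- It maps a $\lambda_0$-bit input and a seed of at most $\log\lambda_0+2\log(1/\gamma)+c_0$ bits to $\lambda_1$ bits.
- If no input value has probability above $\gamma^22^{-\lambda_1-c_0}$, and the seed is uniform and independent of the input, then the output is within $\gamma$ of uniform in total variation.

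```
Input: a level ρ and integers k, j, K'
Run ELIMINATE(ρ, k);
if it stalls with history y then
    Draw a seed, and let ω = Ext(y, seed);
    while time remains do              /* one episode */
        Run the random walk for K' draws, with fresh randomness;
        Run HEDGE afresh for j blocks, driven by ω;
    end
end
```
*Algorithm 2: Reuse by homing*

**Proof of Theorem 4.1(c):** If part (a) applies, no bits are needed. So assume that it does not, which gives $\log m\le\mathrm{poly}$. Put
$$\gamma=\delta_0/(3m),\qquad\beta=\lceil\log(4|\Pi|m/\gamma)\rceil .$$
Both $\log(1/\gamma)$ and $\beta$ are poly.

For $m\ge\mathrm{poly}$, HEDGE with a fresh string is a routine that uses $\beta m$ bits. This gives the bound $\mathrm{poly}\cdot T$. It also gives the bound $\mathrm{poly}\cdot\log n$, since either part (b) applies or $T\le\mathrm{poly}\cdot\log n$. For the same reason, in proving the bound $\mathrm{poly}\cdot K$ we may assume that $m/K$ exceeds any fixed power of $\Lambda$.

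Use Algorithm 2, with extractor output length $\beta j$ and
$$j=\Big\lfloor\frac{\eta^2m}{2\beta L^\tau}\Big\rfloor,\qquad k=\beta j+3\lceil\log(1/\gamma)\rceil+c_0,\qquad K'=K\lceil\log(1/\gamma)\rceil .$$
For $m\ge\mathrm{poly}\cdot K$, these choices satisfy
$$kL^\tau/\eta\le\eta m,\quad K'\le\eta j,\quad 3W\sqrt{j\ln(2|\Pi|/\gamma)}\le\eta j,\quad 2j\le\eta m,\quad m/j\le\mathrm{poly}.$$

First we count bits. The history $y$ can be written with $\mathrm{poly}\cdot m$ bits, so the seed has poly bits. There are at most $\lceil m/j\rceil$ episodes, and each spends at most $K'\log(|A|+1)$ bits. The total is $\mathrm{poly}\cdot K$.

Next we bound the probability that some episode violates (3). If a stall has probability less than $\gamma$, this probability is less than $\delta_0$. Otherwise, condition on a stall. By Lemma 4.4, each value of $y$ then has probability at most $2^{-k}/\gamma$, so $\omega$ is within $\gamma$ of uniform.

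For the analysis, let $\lceil m/j\rceil\le m$ episodes run to completion. Given everything before an episode, including $\omega$, the state after its random walk has a distribution within $\gamma$ of $B_H$. So the joint law of $\omega$ and this state is within $2\gamma$ of that of a uniform string and an independent state drawn from $B_H$. By Lemma 4.3, the episode violates (3) with probability at most $3\gamma$. A union bound, which needs no independence between episodes, gives $3m\gamma=\delta_0$.

Finally, suppose that there is no violation. ELIMINATE has shortfall at most $2\eta m$. There are at most $m/j$ completed episodes, each with shortfall at most $K'+2\eta j\le3\eta j$. An unfinished episode adds at most $K'+j\le\eta m$. The total is at most $6\eta m$, so Algorithm 2 is a routine, and Lemma 4.2 applies. □

Two gaps remain. We have not matched the constants that multiply $\tau$ in the time bounds. We also do not know whether the factor $e^{O(\tau)}$ in part (c) is needed. In particular, when $K=O(\tau)$ and the number of states is unrestricted, it is open whether a number of bits polynomial in $\tau$ allows learning in singly exponential time.
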